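# A short proof of the regression rates for SVMs using Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberts and Steinwart proved an oracle inequality which shows that least squares support vector machines (SVMs) with Gaussian kernels learn Sobolev and Besov functions at essentially the minimax rate. We give a short, self-contained proof of this inequality for its full range of parameters and confidence levels. Empirical process theory is replaced by Markov's inequality for a Gaussian integral, and entropy numbers are replaced by an elementary bound on a determinant. The same argument covers quantile regression and parameter selection on a validation set.

**AMS subject classifications:** Primary 62G08; secondary 68Q32.
**Keywords:** least squares regression, quantile regression, Gaussian kernels, oracle inequalities.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from an unknown distribution $\mathrm P$ on $X\times Y$, where $X\subset\mathbb R^d$ and $Y=[-M,M]$. We wish to estimate the conditional mean, or a conditional quantile, of $y$ given $x$. For a suitable loss $L$, a support vector machine does this by computing

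$$f_{D,\lambda,\gamma}:=\arg\min_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)).\tag{1}$$

Here $\lambda>0$, and $H_\gamma$ is the reproducing kernel Hilbert space (RKHS) over $X$ of $k_\gamma(x,x')=\exp(-\|x-x'\|_2^2/\gamma^2)$. Predictions are made with the clipped function $\widehat f_{D,\lambda,\gamma}$, where $\widehat t:=\max\{-M,\min\{t,M\}\}$.

The main theorem of Eberts and Steinwart [3, Theorem 3.1] is an oracle inequality for (1) with the least squares loss. For targets of smoothness $\alpha$ it yields the rate $n^{-2\alpha/(2\alpha+d)+\xi}$ for every $\xi>0$, which is the minimax rate [19] up to $\xi$. The statistical part of their proof rests on entropy estimates for $H_\gamma$ and on [18, Theorem 7.23]. The latter is proved by symmetrization, chaining, peeling, and Talagrand's inequality.

Our goal is to prove the theorem without these tools. We start from the usual exponential moment bound for one fixed function and integrate it against a Gaussian weight on $H_\gamma$. This gives one random variable of mean at most one. Pairing $f+w$ with $f-w$ in the integral shows that this variable controls every $f\in H_\gamma$ at once, at the price of a determinant. The determinant is bounded by cutting $X$ into cubes of side $\gamma$ and summing a geometric series. The method comes from PAC-Bayesian analysis, and the origins of its ingredients are discussed at the end of Section 3.

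We now fix assumptions and notation. The set $X$ is a measurable subset of the Euclidean unit ball, and the marginal $\mathrm P_X$ has a Lebesgue density bounded by some $a<\infty$. This includes the uniform distributions considered in [3]. The loss is either the least squares loss or the pinball loss of Section 4, and $f^*:X\to[-M,M]$ is the conditional mean or quantile, respectively. We write

$$\ell_f(x,y):=L(y,f(x))-L(y,f^*(x)),\qquad \mathcal E(f):=\mathbb E_{\mathrm P}\ell_f,\qquad \mathcal E_D(f):=\frac1n\sum_{i=1}^n\ell_f(x_i,y_i).$$

Thus $\mathcal E(f)$ is the excess risk, denoted by $\mathcal R_{L,\mathrm P}(f)-\mathcal R^*_{L,\mathrm P}$ in [3]. Both losses satisfy $L(y,\widehat t\,)\le L(y,t)$. Moreover,

$$\mathcal E(f)=\int_X\mathcal C_x(f(x))\,d\mathrm P_X(x),\qquad \mathcal C_x(t):=\int_Y\big(L(y,t)-L(y,f^*(x))\big)\,d\mathrm P(y|x),\tag{2}$$

where $\mathcal C_x$ is convex and non-negative.

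From the theory of RKHSs the main proof needs only three basic facts, see [18, Chapter 4].

* **(H1)** $H_\gamma$ is separable, its elements are continuous, and $\|f\|_\infty\le\|f\|_{H_\gamma}$.
* **(H2)** Every orthonormal basis $(e_j)$ of $H_\gamma$ satisfies $k_\gamma(x,x')=\sum_je_j(x)e_j(x')$.
* **(H3)** If $k_\gamma(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space, then for every $v$ in that space, $\langle v,\Phi(\cdot)\rangle$ lies in $H_\gamma$ and has norm at most $\|v\|$.

Section 2 states the three estimates that make up the proof. Sections 3 and 4 apply them to least squares and quantile regression, and Section 5 contains all proofs.

## 2 Estimates on the approximation and estimation errors

For $F:\mathbb R^d\to\mathbb R$ and $h\in\mathbb R^d$, let $\triangle_hF:=F(\cdot+h)-F$. The $r$-th modulus of smoothness of $F$ in $L_u$ is

$$\omega_{r,u}(F,t):=\sup_{\|h\|_2\le t}\|\triangle_h^rF\|_{L_u(\mathbb R^d)}.$$

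**Definition 2.1.** Let $\alpha\ge1$, $r:=\lfloor\alpha\rfloor+1$, and $u\in[1,\infty)$. We call $f^*$ *$(\alpha,u)$-smooth* if it has an extension $F\in L_2(\mathbb R^d)\cap L_\infty(\mathbb R^d)$ such that, for some $c>0$,

$$\omega_{r,u}(F,t)\le c\,t^\alpha,\qquad t\in(0,1].\tag{3}$$

In [3], condition (3) is imposed on $F=\mathfrak Ef^*$, where $\mathfrak E$ is an extension operator that is bounded on $L_2$ and on $L_\infty$. The hypothesis made there therefore implies ours.

The first estimate provides a comparison function. The function is the one constructed in [3], and we only shorten the verification.

**Lemma 2.2.** *Let $f^*$ be $(\alpha,u)$-smooth and $M_0:=\max\{M,2^r\|F\|_\infty\}$. For every $\gamma\in(0,1]$ there is an $f_0\in H_\gamma$ with*

$$\|f_0\|_\infty\le M_0,\qquad\|f_0\|_{H_\gamma}^2\le4^r\|F\|_{L_2}^2\,\gamma^{-d},\qquad\|f_0-f^*\|_{L_u(\mathrm P_X)}\le C_0\,c\,\gamma^\alpha,$$

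*where $C_0$ depends only on $d$, $r$, $u$, and $a$.*

The second estimate measures the size of $H_\gamma$ through the normalized Gram matrix $G_D:=\frac1n\big(k_\gamma(x_i,x_j)\big)_{i,j\le n}$.

**Lemma 2.3.** *For all $x_1,\dots,x_n\in X$, all $\gamma,p\in(0,1]$, and all $s>0$,*

$$\ln\det(I+sG_D)\le6^d\,p^{-d-1}\,\gamma^{-(1-p)d}\,s^p.$$

The third estimate takes over the role of [18, Theorem 7.23]. For least squares regression, the reader may set $b=1$ and $\delta=0$ throughout.

**Theorem 2.4.** *Let $b,B>0$, $\delta\ge0$, and $M_0\ge M$. Assume that*

$$\tfrac12\big(L(y,t+w)+L(y,t-w)\big)\le L(y,t)+bw^2+\delta\tag{4}$$

*for all $y\in Y$ and $t,w\in\mathbb R$, and that*

$$|\ell_g|\le B,\qquad\mathbb E_{\mathrm P}\ell_g^2\le\tfrac B2\big(\mathcal E(g)+\delta\big)\tag{5}$$

*for all measurable $g:X\to[-M_0,M_0]$. Fix $\lambda,\gamma>0$, $\rho\ge1$, and $f_0\in H_\gamma$ with $\|f_0\|_\infty\le M_0$. Then, with probability at least $1-e^{-\rho}$,*

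$$\lambda\|f_{D,\lambda,\gamma}\|_{H_\gamma}^2+\mathcal E(\widehat f_{D,\lambda,\gamma})\le4\lambda\|f_0\|_{H_\gamma}^2+6\,\mathcal E(f_0)+8\delta+\frac Bn\Big(2\ln\det\Big(I+\frac{2b}\lambda G_D\Big)+14\rho\Big).$$

## 3 Rates for least squares regression

In this section $L(y,t)=(y-t)^2$, so that $\mathcal E(f)=\|f-f^*\|_{L_2(\mathrm P_X)}^2$. Inserting the two lemmas into Theorem 2.4 gives the main result.

**Theorem 3.1.** *Let $f^*$ be $(\alpha,2)$-smooth. There is a constant $K$, depending only on $d$, $r$, $a$, $M$, $\|F\|_{L_2}$, and $\|F\|_\infty$, such that for all $n\ge1$, $\rho\ge1$, $\lambda>0$, and $\gamma,p\in(0,1]$,*

$$\lambda\|f_{D,\lambda,\gamma}\|_{H_\gamma}^2+\mathcal E(\widehat f_{D,\lambda,\gamma})\le K\lambda\gamma^{-d}+Kc^2\gamma^{2\alpha}+\frac K{p^{d+1}}\cdot\frac{\gamma^{-(1-p)d}}{\lambda^pn}+\frac{K\rho}n\tag{6}$$

*holds with probability at least $1-e^{-\rho}$.*

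Since $\gamma^{-(1-p)d}\le\gamma^{-(1-p)(1+\varepsilon)d}$ for every $\varepsilon>0$, this contains [3, Theorem 3.1]. Because the dependence on $p$ is explicit, we may also take $p=1/\ln n$.

**Corollary 3.2.** *Let $f^*$ be $(\alpha,2)$-smooth, $n\ge3$, $\rho\ge1$, and $\gamma_n:=n^{-1/(2\alpha+d)}$. Fix $\lambda\in[1/n,3/n]$ and $\gamma\in[\gamma_n,3\gamma_n]\cap(0,1]$. With probability at least $1-e^{-\rho}$, the excess risk of $\widehat f_{D,\lambda,\gamma}$ is at most*

$$C\Big(n^{-\frac{2\alpha}{2\alpha+d}}(\ln n)^{d+1}+\frac\rho n\Big),\tag{7}$$

*where $C$ is independent of $n$, $\rho$, $\lambda$, and $\gamma$.*

The training/validation SVM (TV-SVM) of [3] does not need to know $\alpha$. For $n\ge4$, let $D_1$ consist of the first $\lfloor n/2\rfloor+1$ observations and $D_2$ of the others. Given finite sets $\Lambda_n,\Gamma_n\subset(0,1]$, the TV-SVM returns a function $g_D$ that has the smallest empirical risk on $D_2$ among the candidates $\widehat f_{D_1,\lambda,\gamma}$, $(\lambda,\gamma)\in\Lambda_n\times\Gamma_n$.

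**Theorem 3.3.** *Let $f^*$ be $(\alpha,2)$-smooth. Let $\Lambda_n$ be an $n^{-1}$-net and $\Gamma_n$ an $n^{-1/(2+d)}$-net of $(0,1]$, both of cardinality polynomial in $n$. Then there is a $C$ such that, for all $n\ge4$ and $\rho\ge1$, the bound (7) holds for $\mathcal E(g_D)$ with probability at least $1-e^{-\rho}$.*

If $X$ admits an extension operator of Stein's type [17], as is assumed in [3], then every bounded $f^*$ in $W_2^\alpha(X)$ or $B^\alpha_{2,\infty}(X)$ has a bounded extension in $B_{2,\infty}^\alpha(\mathbb R^d)$. This extension satisfies (3) by the definition of that space. We thus recover the Sobolev and Besov rates of [3].

We close this section by comparing the proof with earlier work. The rates themselves are known, and the factor $(\ln n)^{d+1}$ appears, for example, in Hamm and Steinwart [5]. Like [3], they combine entropy estimates with an oracle inequality from empirical process theory. So does the recent analysis of classification on manifolds in [11]. One can trade Talagrand's inequality for Bernstein's inequality and a union bound over supremum norm nets, as in [2]. One must then still construct the nets, control the discretization error, and handle the random norm of $f_{D,\lambda,\gamma}$. None of these steps occurs below. Hou and Li [7] treat the unclipped estimator directly, but for Hölder targets, densities bounded from below, and particular parameter sequences.

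Short arguments are known for weaker types of guarantees. Zhdanov and Kalnishkan [23] bound the online loss of clipped kernel ridge regression by a log-determinant. Jun, Cutkosky, and Orabona [9] obtain rates in expectation for a randomized variant, and they too use the inequality $\ln(1+t)\le t^p/p$. Mourtada, Vaškevičius, and Zhivotovskiy [13] bound the expected risk of truncated ridge regression by a leave-one-out argument. These results do not give the exponential tail in (6).

Integrating an exponential moment bound against a prior is the basic step of PAC-Bayesian analysis [12, 22, 1]. For Gaussian process priors, see Seeger [15] and Flynn [4]. It is also known that the centre of a symmetric posterior has at most twice the average risk. This was used for classification in [10, 15] and is stated for quasi-convex losses in [14, Section 2.1]. We apply this observation to the clipped *excess* risk $t\mapsto\mathcal C_x(\widehat t\,)$, for which a factor of two is harmless, while the empirical risk stays unclipped and hence quadratic. This combination produces a fast rate for the SVM itself.

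Finally, log-determinant bounds for Gaussian kernels of fixed width go back to [16], and sharp ones are given in [8]. Working locally at scale $\gamma$ is familiar from the entropy bounds in [20, 5], and the expansion of $k_\gamma$ used for Lemma 2.3 is that of [18, Section 4.4]. The function $f_0$ of [3] is a Jackson-type approximation, see also [21].

## 4 Rates for quantile regression

Now let $M=1$, $\tau\in(0,1)$, and let $L(y,t)=\max\{\tau(y-t),(\tau-1)(y-t)\}$ be the pinball loss. The conditional $\tau$-quantile $f^*(x)$ is assumed to be unique. We take two conditions from [3].

* **(Q1)** There are $\vartheta\in[0,1]$ and $V>0$ such that $\mathbb E_{\mathrm P}\ell_g^2\le V\mathcal E(g)^\vartheta$ for all measurable $g:X\to[-1,1]$.
* **(Q2)** There are $p\in(1,\infty]$, $q\in[1,\infty)$, and $\varphi\in L_p(\mathrm P_X)$ such that the following holds for almost all $x$. For $s\in(0,2]$, each of the intervals $(f^*(x)-s,f^*(x))$ and $(f^*(x),f^*(x)+s)$ has $\mathrm P(\cdot|x)$-measure at most $\varphi(x)s^{q-1}$. If $q>1$, then also $\mathrm P(\{f^*(x)\}|x)=0$.

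Put $u:=pq/(p-1)$, with $u:=q$ for $p=\infty$.

**Theorem 4.1.** *Assume (Q1) and (Q2), and let $f^*$ be $(\alpha,u)$-smooth. For all $\varepsilon>0$ and $\varsigma\in(0,1)$ there is a $C$ such that, for all $n\ge1$, $\rho\ge1$, $\lambda>0$, and $\gamma\in(0,1]$, with probability at least $1-e^{-\rho}$,*

$$\lambda\|f_{D,\lambda,\gamma}\|_{H_\gamma}^2+\mathcal E(\widehat f_{D,\lambda,\gamma})\le C\bigg(\lambda\gamma^{-d}+\gamma^{q\alpha}+\Big(\frac{\gamma^{-(1-\varsigma)(1+\varepsilon)d}}{\lambda^\varsigma n}\Big)^{\frac1{2-\varsigma-\vartheta+\vartheta\varsigma}}+\Big(\frac\rho n\Big)^{\frac1{2-\vartheta}}+\frac\rho n\bigg).\tag{8}$$

This is [3, Theorem 4.8]. The condition on atoms in (Q2) is not listed in that statement, but it enters the proof there through [3, Theorem 4.7]. Remark 5.2 shows that it cannot be dropped.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\kappa:=q\alpha(2-\vartheta)+d$ and $\xi>0$. There is a $C$ such that, for all $n\ge4$ and $\rho\ge1$, the clipped SVM with $\lambda=1/n$ and $\gamma=n^{-1/\kappa}$ has excess risk at most $C\rho\,n^{-q\alpha/\kappa+\xi}$ with probability at least $1-e^{-\rho}$. The same holds for the TV-SVM if $\Lambda_n$ is an $n^{-1}$-net and $\Gamma_n$ is an $n^{-1/(1+d)}$-net of $(0,1]$, both of polynomial cardinality.*

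For $q=2$ and $\vartheta=1$ the rate is again $n^{-2\alpha/(2\alpha+d)+\xi}$.

## 5 Proofs

### 5.1 Proofs for Section 2

*Proof of Lemma 2.2.* Let $\zeta$ be a standard normal vector in $\mathbb R^d$, and let $h:=\gamma\zeta/2$ have density $\phi$. For $s\ge0$, the operator $S_sF(x):=\mathbb EF(x+sh)$ is a contraction on $L_2(\mathbb R^d)$ and on $L_\infty(\mathbb R^d)$. Define

$$f_0:=\sum_{j=1}^r(-1)^{j-1}\binom rjS_jF=F-(-1)^r\,\mathbb E\,\triangle_h^rF.$$

The first expression gives $\|f_0\|_\infty\le2^r\|F\|_\infty$.

Since $k_\gamma(x,x')=(\pi\gamma^2)^{d/2}\langle\phi(\cdot-x),\phi(\cdot-x')\rangle_{L_2}$, fact (H3) shows that $\|S_1v\|_{H_\gamma}\le\gamma^{-d/2}\|v\|_{L_2}$ for all $v\in L_2(\mathbb R^d)$. Variances of independent normal vectors add, so $S_jF=S_1S_{\sqrt{j^2-1}}F$. This proves the second bound.

A difference with step $h$ is a sum of $m$ translates of the difference with step $h/m$. Hence $\|\triangle_h^rF\|_{L_u}\le m^r\|\triangle_{h/m}^rF\|_{L_u}$. Taking $m=\lfloor\|\zeta\|_2\rfloor+1$ and using Minkowski's inequality and (3), we obtain

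$$\|f_0-f^*\|_{L_u(\mathrm P_X)}\le a^{1/u}\,\mathbb E\|\triangle_h^rF\|_{L_u}\le a^{1/u}\,\mathbb E(1+\|\zeta\|_2)^r\cdot c\,\gamma^\alpha.\qquad\square$$

*Proof of Lemma 2.3.* Cover $[-1,1]^d$ by $N\le(3/\gamma)^d$ disjoint axis-parallel cubes $Q$ of side $\gamma$. Let $n_Q$ be the number of indices $i$ with $x_i\in Q$, and let $G_Q$ be the corresponding diagonal block of $G_D$. Fischer's inequality [6, Section 7.8] states that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus $\det(I+sG_D)\le\prod_Q\det(I+sG_Q)$.

Write the points of $Q$ as $x_i=x_Q+\gamma z_i$, where $x_Q$ is the centre of $Q$ and $z_i\in[-\frac12,\frac12]^d$. Expanding $e^{2\langle z_i,z_j\rangle}$ in its power series gives

$$G_Q=\sum_{\nu\in\mathbb N_0^d}v_\nu v_\nu^\top,\qquad (v_\nu)_i:=\Big(\frac{2^{|\nu|}}{n\,\nu!}\Big)^{1/2}z_i^\nu\,e^{-\|z_i\|_2^2},\qquad\|v_\nu\|_2^2\le\frac{n_Q}n\,2^{-|\nu|}.$$

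Adding $svv^\top$ to a matrix $A\succeq I$ multiplies its determinant by $1+sv^\top A^{-1}v\le1+s\|v\|_2^2$. Together with $\ln(1+t)\le t^p/p$, this yields

$$\ln\det(I+sG_D)\le\frac{s^p}p\sum_Q\Big(\frac{n_Q}n\Big)^p\sum_\nu2^{-p|\nu|}\le\frac{s^p}p\,N^{1-p}\Big(\frac2p\Big)^d.$$

The last step uses $\sum_Qn_Q=n$, the concavity of $t\mapsto t^p$, and $1-2^{-p}\ge p/2$. $\square$

*Proof of Theorem 2.4.* We write $\beta:=n/B$ and $\|\cdot\|:=\|\cdot\|_{H_\gamma}$.

*Step 1: one function.* Let $\|g\|_\infty\le M_0$. From (5) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E_{\mathrm P}\,e^{\pm\ell_g/B}\le\exp\Big(\pm\frac{\mathcal E(g)}B+\frac{\mathcal E(g)+\delta}{2B}\Big).$$

By independence,

$$\mathbb E_D\,e^{\beta(\frac12\mathcal E(g)-\mathcal E_D(g)-\frac\delta2)}\le1\qquad\text{and}\qquad\mathbb E_D\,e^{\beta(\mathcal E_D(g)-\frac32\mathcal E(g)-\frac\delta2)}\le1.\tag{9}$$

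For $f\in H_\gamma$ define

$$\Psi(f):=\tfrac12\mathcal E(\widehat f\,)-\mathcal E_D(f)-\tfrac\lambda2\|f\|^2-\tfrac\delta2,\qquad\Theta(f):=\tfrac14\mathcal E(\widehat f\,)-\mathcal E_D(f)-\tfrac\lambda2\|f\|^2-\tfrac{3\delta}2.$$

Both are continuous in $f$ by (H1). Since $\mathcal E_D(\widehat f\,)\le\mathcal E_D(f)$, the first inequality in (9), applied to $g=\widehat f$, gives

$$\mathbb E_D\,e^{\beta\Psi(f)}\le e^{-\beta\lambda\|f\|^2/2}.\tag{10}$$

*Step 2: reflection.* Let $f,w\in H_\gamma$. Clipping is monotone, so at every point $\widehat f$ lies between $\widehat{f+w}$ and $\widehat{f-w}$. On an interval, a non-negative convex function is bounded by the sum of its values at the endpoints. Hence (2) gives

$$\mathcal E(\widehat f\,)\le\mathcal E(\widehat{f+w})+\mathcal E(\widehat{f-w}).$$

Combining this with (4) and the parallelogram law, we find

$$\frac{\Psi(f+w)+\Psi(f-w)}2\ge\Theta(f)-\frac\lambda2\|w\|^2-\frac bn\sum_{i=1}^nw(x_i)^2.\tag{11}$$

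*Step 3: integration.* Fix an orthonormal basis $(e_j)$ of $H_\gamma$ and let $U_m:=\operatorname{span}\{e_1,\dots,e_m\}$. Let $dw$ be Lebesgue measure on $U_m$, scaled so that $\int e^{-\beta\lambda\|w\|^2/2}\,dw=1$. Put

$$Z_m:=\int_{U_m}e^{\beta\Psi(w)}\,dw,\qquad Z:=\liminf_{m\to\infty}Z_m.$$

By (10), Tonelli's theorem, and Fatou's lemma, $\mathbb E_DZ\le1$.

Now fix $D$ and $f\in U_m$, and let $A_m$ be the $n\times m$ matrix with entries $e_j(x_i)/\sqrt n$. The maps $w\mapsto f\pm w$ preserve $dw$. The convexity of the exponential function and (11) therefore give

$$\begin{aligned}Z_m&=\int_{U_m}\frac{e^{\beta\Psi(f+w)}+e^{\beta\Psi(f-w)}}2\,dw\\&\ge e^{\beta\Theta(f)}\int_{U_m}\exp\Big(-\frac{\beta\lambda}2\|w\|^2-\frac{\beta b}n\sum_{i=1}^nw(x_i)^2\Big)\,dw\\&=e^{\beta\Theta(f)}\det\Big(I+\frac{2b}\lambda A_m^\top A_m\Big)^{-1/2}.\end{aligned}$$

The determinant is unchanged when $A_m^\top A_m$ is replaced by $A_mA_m^\top$, and $A_mA_m^\top\to G_D$ by (H2). Letting $m\to\infty$, we obtain

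$$\beta\,\Theta(f)\le\ln Z+\tfrac12\ln\det\Big(I+\frac{2b}\lambda G_D\Big)\tag{12}$$

for all $f\in\bigcup_mU_m$. By continuity, (12) holds for every $D$ and every $f\in H_\gamma$.

*Step 4: Markov's inequality.* Let $t:=\rho+\ln2$. By $\mathbb E_DZ\le1$ and the second inequality in (9), with probability at least $1-2e^{-t}=1-e^{-\rho}$ we have both

$$\ln Z\le t\qquad\text{and}\qquad\mathcal E_D(f_0)\le\tfrac32\mathcal E(f_0)+\tfrac\delta2+\tfrac t\beta.$$

On this event, the minimizing property (1) of $f:=f_{D,\lambda,\gamma}$ and (12) yield

$$\begin{aligned}\tfrac\lambda2\|f\|^2+\tfrac14\mathcal E(\widehat f\,)&=\lambda\|f\|^2+\mathcal E_D(f)+\tfrac{3\delta}2+\Theta(f)\\&\le\lambda\|f_0\|^2+\mathcal E_D(f_0)+\tfrac{3\delta}2+\Theta(f)\\&\le\lambda\|f_0\|^2+\tfrac32\mathcal E(f_0)+2\delta+\frac1\beta\Big(2t+\tfrac12\ln\det\Big(I+\frac{2b}\lambda G_D\Big)\Big).\end{aligned}$$

Multiplying by $4$ and using $8t\le14\rho$ finishes the proof. $\square$

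### 5.2 Proofs for least squares regression

*Proof of Theorem 3.1.* Take $f_0$ and $M_0$ from Lemma 2.2. Condition (4) is an identity for $b=1$ and $\delta=0$. If $\|g\|_\infty\le M_0$, then

$$|\ell_g|=|g-f^*|\,|g+f^*-2y|\le4M_0|g-f^*|,$$

so (5) holds with $B=32M_0^2$ and $\delta=0$. By Theorem 2.4 and Lemmas 2.2 and 2.3, with probability at least $1-e^{-\rho}$ the left-hand side of (6) is at most

$$4^{r+1}\|F\|_{L_2}^2\lambda\gamma^{-d}+6C_0^2c^2\gamma^{2\alpha}+\frac{32M_0^2}n\Big(\frac{4\cdot6^d\,\gamma^{-(1-p)d}}{p^{d+1}\lambda^p}+14\rho\Big).\qquad\square$$

This completes the proof of the main theorem. The rest of the paper derives its consequences and the quantile version.

*Proof of Corollary 3.2.* For $p=1/\ln n$ we have $\lambda^{-p}\le e$. Each of $\lambda\gamma^{-d}$, $\gamma^{2\alpha}$, and $\gamma^{-d}/n$ is of order $n^{-2\alpha/(2\alpha+d)}$. Hence the right-hand side of (6) is bounded by (7). $\square$

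The validation step is the standard union bound, cf. [18, Theorem 7.2].

**Lemma 5.1.** *Assume (5), and let $n\ge4$ and $J:=|\Lambda_n\times\Gamma_n|$. With probability at least $1-e^{-\rho}/2$,*

$$\mathcal E(g_D)\le3\min_{(\lambda,\gamma)\in\Lambda_n\times\Gamma_n}\mathcal E(\widehat f_{D_1,\lambda,\gamma})+2\delta+\frac{16B(\rho+\ln(2J+2))}n.$$

*Proof.* Condition on $D_1$, let $g_0$ be a candidate attaining the minimum, and put $t:=\rho+\ln(2J+2)$. The sample $D_2$ has at least $n/4$ points. For this sample, apply Markov's inequality to the first part of (9) for all $J$ candidates, and to the second part for $g_0$. Outside an event of probability at most $(J+1)e^{-t}=e^{-\rho}/2$,

$$\tfrac12\mathcal E(g_D)-\tfrac\delta2-\tfrac{4Bt}n\le\mathcal E_{D_2}(g_D)\le\mathcal E_{D_2}(g_0)\le\tfrac32\mathcal E(g_0)+\tfrac\delta2+\tfrac{4Bt}n.\qquad\square$$

*Proof of Theorem 3.3.* Clipped functions have bounded excess risk, so we may assume that $n$ is large enough for $2\gamma_n\le1$. Since $\alpha\ge1$, we have $\gamma_n\ge n^{-1/(2+d)}$. The net points nearest to $2/n$ and $2\gamma_n$ therefore satisfy $\lambda\in[1/n,3/n]$ and $\gamma\in[\gamma_n,3\gamma_n]$.

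Apply Theorem 3.1 to this pair and to $D_1$, with $\rho+\ln2$ in place of $\rho$. As $D_1$ has at least $n/2$ points, the calculation for Corollary 3.2 bounds $\mathcal E(\widehat f_{D_1,\lambda,\gamma})$ by (7) with probability at least $1-e^{-\rho}/2$. Now use Lemma 5.1 with $\delta=0$, $B=32M_0^2$, and $\ln J=O(\ln n)$. $\square$

### 5.3 Proofs for quantile regression

*Proof of Theorem 4.1.* Take $f_0$ and $M_0$ from Lemma 2.2. We write $\lesssim$ for inequalities up to constants independent of $n$, $\rho$, $\lambda$, and $\gamma$.

We first show that $\mathcal E(f_0)\lesssim\gamma^{q\alpha}$. For $q=1$ this holds because $L$ is $1$-Lipschitz. Let $q>1$. As there is no atom at $f^*(x)$, we have $\mathrm P(y\le f^*(x)|x)=\tau$ and $|f^*(x)|<1$. The latter shows that the bounds in (Q2) extend to all $s>0$. Hence, for almost all $t$,

$$|\mathcal C_x'(t)|=|\mathrm P(y\le t|x)-\tau|\le\varphi(x)|t-f^*(x)|^{q-1}.$$

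Integrating and applying Hölder's inequality gives

$$\mathcal E(f_0)\le\|\varphi\|_{L_p(\mathrm P_X)}\|f_0-f^*\|_{L_u(\mathrm P_X)}^q\lesssim\gamma^{q\alpha}.$$

Next we check that, for every $\delta\in(0,1]$, conditions (4) and (5) hold with

$$b=\frac1{2\delta},\qquad B=4(M_0+V)\,\delta^{\vartheta-1}.\tag{13}$$

Condition (4) follows from the Lipschitz property and $|w|\le bw^2+\delta$. For $\|g\|_\infty\le M_0$ we have $|\ell_g|\le2M_0\le B$. The function $\ell_g-\ell_{\widehat g}$ takes values in $[0,M_0]$ and has mean at most $\mathcal E(g)$. By (Q1), $\mathcal E(\widehat g)\le\mathcal E(g)$, and $\delta^{1-\vartheta}\mathcal E(g)^\vartheta\le\mathcal E(g)+\delta$, we conclude that

$$\mathbb E_{\mathrm P}\ell_g^2\le2M_0\,\mathcal E(g)+2V\mathcal E(g)^\vartheta\le\tfrac B2\big(\mathcal E(g)+\delta\big).$$

Now let $\delta$ be the sum in parentheses on the right of (8). Comparison with $f=0$ in (1) gives $\lambda\|f_{D,\lambda,\gamma}\|_{H_\gamma}^2\le1$, so the left-hand side of (8) is at most $3$. We may thus assume $\delta\le1$. Apply Theorem 2.4 with (13), and Lemma 2.3 with the exponent

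$$\sigma:=\min\Big\{\varsigma,\frac{(1-\varsigma)\varepsilon d}{2q\alpha}\Big\}.$$

With probability at least $1-e^{-\rho}$, the left-hand side of (8) is then

$$\lesssim\ \delta+\frac{\delta^{\vartheta-1}}n\Big(\gamma^{-(1-\sigma)d}(\lambda\delta)^{-\sigma}+\rho\Big).\tag{14}$$

Each summand in (8) is at most $\delta$. The fourth gives $\rho\le n\delta^{2-\vartheta}$, and the first three give

$$\gamma^{-(1-\sigma)d}(\lambda\delta)^{-\sigma}=\gamma^{-d}\Big(\frac\delta{\lambda\gamma^{-d}}\Big)^\sigma\delta^{-2\sigma}\le\gamma^{-d}\Big(\frac\delta{\lambda\gamma^{-d}}\Big)^\varsigma\gamma^{-(1-\varsigma)\varepsilon d}\le n\,\delta^{2-\vartheta+\vartheta\varsigma}\le n\,\delta^{2-\vartheta}.$$

So the expression in (14) is at most $3\delta$. $\square$

*Proof of Corollary 4.2.* Let $\lambda\in[1/n,3/n]$ and $\gamma\in[n^{-1/\kappa},3n^{-1/\kappa}]\cap(0,1]$. All summands in (8) except the third are $O(\rho\,n^{-q\alpha/\kappa})$. The third is of the order of a power of $n$ whose exponent tends to $(d/\kappa-1)/(2-\vartheta)=-q\alpha/\kappa$ as $\varepsilon,\varsigma\to0$. This proves the first claim.

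Since $\kappa\ge1+d$, the nets contain such a pair $(\lambda,\gamma)$ for all large $n$. We argue as for Theorem 3.3, now using Lemma 5.1 with $\delta=n^{-1/(2-\vartheta)}$ and $B$ from (13). The additional terms are $O\big(n^{-1/(2-\vartheta)}(\rho+\ln n)\big)$, and $1/(2-\vartheta)\ge q\alpha/\kappa$. $\square$

**Remark 5.2.** Theorem 4.1 fails without the condition on atoms. Let $x$ be uniform on $(-1,1)$, $y=|x|/2$, and $\tau=1/2$. All other hypotheses hold with $\alpha=\vartheta=1$, $p=\infty$, and $q=9$. For $\lambda=\gamma^{10}$ and large $n$, inequality (8) would provide an $f\in H_\gamma$ with $\|f\|_{H_\gamma}=O(\gamma^{-1/2})$ and $\|\widehat f-f^*\|_{L_1}=O(\gamma^9)$ as $\gamma\to0$.

Differentiating the reproducing formula gives $\|f'\|_\infty=O(\gamma^{-3/2})$ and $\|f''\|_\infty=O(\gamma^{-5/2})$. The bound on $f'$ and the $L_1$-bound imply $\|\widehat f-f^*\|_\infty=O(\gamma^{15/4})$, so $\widehat f=f$ for small $\gamma$. The second difference of $f^*$ at the points $-\gamma^3,0,\gamma^3$ would then be $O(\gamma^{6-5/2}+\gamma^{15/4})=o(\gamma^3)$. However, it equals $\gamma^3$.
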